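# A Short Proof that KV Cache Compressibility Depends on the Implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shortening a transformer's Key–Value (KV) cache saves memory but may change its output. Gelberg et al. showed that the function a transformer computes does not determine the size of this change. Almost every sequence-to-vector function has one implementation whose cache compresses to a single KV pair, and another whose cache cannot be shortened at all. Their proof combines continuous sum-decomposition, universal approximation, and a lemma on convex hulls. We give an elementary proof that uses none of these. We construct one transformer with a single block, embedding dimension two, and a scalar parameter $\lambda$. It computes the target function exactly for every $\lambda$. At $\lambda=0$, adding up the cached values compresses them with no error. For large $\lambda$, every shorter cache produces a large error on one of two suffixes.

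## 1 Introduction

An autoregressive transformer keeps a key and a value for each token it has read, so long contexts are expensive to store. Compression methods reduce this cost in two main ways. Some retain a subset of the original KV pairs [11]. Others construct new pairs that imitate the original cache [1, 12].

Gelberg, Eitan, Bronstein, Gal and Maron [2] asked how the success of such methods depends on the model. Their main theorem [2, Theorem 3.1] says that two transformers can share an architecture and approximate the same function, yet lie at opposite extremes of compressibility.

Their proof, the only earlier one we know of, has several stages. It extends the target to a continuous permutation-invariant function and applies the Deep Sets decomposition [9]. It approximates the two resulting maps in two transformer blocks. For compressibility, it passes the prefix length through the cache and uses it to renormalize attention. For non-compressibility, it shows that a dilated convex hull must leave a neighborhood of the original hull.

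**This work.** We replace these stages with two observations, one for each embedding coordinate. First, if tokens are embedded as rationally independent numbers, their average identifies the input *even when its denominator is wrong*. One lookup table therefore serves both the full and the compressed model. Second, a marker on the last token can be made to cancel between the residual connection and attention *exactly when the denominator is right*. A linear read-out of the remainder gives the lower bound.

**Contributions.**

1. We prove the full theorem of [2] using only unique factorization, linear interpolation, and the triangle inequality.
2. We obtain a slightly stronger statement. One block suffices, the approximation error and the one-pair compression error are zero, and the hypothesis on the target reduces to the alphabet having two letters.

## 2 KV Cache Compression: Setting

We use the model of [2, Section 2 and Appendix A.1]. Sequences are nonempty, $[N]=\{1,\dots,N\}$, and $[\mathbf a,\mathbf b]$ denotes concatenation.

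A *transformer* $\mathsf M$ over a finite alphabet $A$ embeds the letter $a$ at position $i$ as a row vector $\mathrm{emb}(a,i)$. It applies a sequence of blocks and outputs the representation of the last token. We need only single-head blocks, which have the form
$$
X\mapsto \mathrm{FFN}\Big(X+\mathrm{softmax}\big(QK^\top/\sqrt{d_k}\big)\,VW_O\Big),
\qquad (Q,K,V)=(XW_Q,\,XW_K,\,XW_V).
$$
Here $\mathrm{FFN}(\mathbf x)=\sigma(\mathbf xW_1+\mathbf b_1)W_2+\mathbf b_2$ acts on each row and, as in the constructions of [2], may change the dimension. The activation $\sigma$ is left unspecified in [2]. We take $\sigma(s)=\max\{s,0\}$ and treat other standard choices in Appendix A.2.

A *compression policy* $\mathsf C$ with *budget* $r$ maps the $n$ KV pairs of a prefix $\mathbf a$, in each block, to $r(n)\le n$ arbitrary pairs. It does not see the suffix. The output $\mathsf M_{\mathsf C,\mathbf a}(\mathbf b)$ is computed like $\mathsf M([\mathbf a,\mathbf b])$, except that the tokens of $\mathbf b$ attend to the new pairs in place of those of $\mathbf a$. The suffix keeps its positions $n+1,n+2,\dots$ and its own KV pairs.

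**Definition 2.1** ([2]). A transformer $\mathsf M$ is *$(N,\varepsilon,r)$-compressible* if some policy $\mathsf C$ with budget $r$ satisfies
$$
\|\mathsf M([\mathbf a,\mathbf b])-\mathsf M_{\mathsf C,\mathbf a}(\mathbf b)\|<\varepsilon
\qquad\text{whenever } |\mathbf a|+|\mathbf b|\le N .
$$

## 3 Motivation and Theoretical Results

Our construction answers the following question.

> *How little must change in a transformer to destroy its compressibility while preserving the function it computes?*

Changing one scalar in the read-out is enough. This gives the following theorem, whose complete proof is in Appendix A.1.

**Theorem 3.1.** *Let $A$ be a finite alphabet with $|A|\ge2$, let $f:\bigcup_{t\in[N]}A^t\to\mathbb R^{d_{\rm out}}$, and let $C>0$. There are two transformers of the same architecture, with one block, one head and embedding dimension two, that both compute $f$ exactly and have the following properties.*

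1. *The first is $(N,\varepsilon,1)$-compressible for every $\varepsilon>0$.*
2. *The second is not $(N,C,r)$-compressible for any budget $r$ such that $r(n)<n$ for some $1\le n<N$.*

This contains [2, Theorem 3.1]. That theorem assumes $f([\mathbf a,\mathbf b^1])\ne f([\mathbf a,\mathbf b^2])$ for some prefix of length $n$ and two suffixes of a common length $k\le N-n$. It concludes statements 1 and 2 for transformers that approximate $f$ and budgets with $r(n)<n$. Its assumption forces $\mathbf b^1\ne\mathbf b^2$, and hence $|A|\ge2$ and $n<N$.

**Motivating example: computing zero.** Fix a letter $c$. Embed a token as $1$ if it is the letter $c$ at position $N$, and as $0$ otherwise. Use uniform attention with $W_V=1$ and $W_O=-N$, and let the FFN be the identity. When the marked token is present, the residual connection contributes $1$ and attention contributes $-N/N$. The model therefore outputs zero on every input of length at most $N$.

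Now compress the prefix of a length-$N$ input, so that attention sees only $m<N$ pairs. The marked token then contributes $1-N/m\ne0$. The policy can shift the output by any constant, but it must choose that constant without knowing whether the last letter is $c$. It therefore errs in at least one of the two cases. To prove the theorem, we add a multiple of this zero function to a bounded lookup table for $f$.

## 4 Related Work

**KV compressibility.** The definitions and the original theorem are due to Gelberg et al. [2]. We also take from them the use of uniform attention, compression by summing values, and the comparison of two suffixes against one compressed prefix, which appears in their histogram example [2, Proposition 3.2]. Zweiger et al. [12] had noted that, at a zero query, no choice of keys restores the attention mass lost by shortening a cache. What we add is a lookup table that tolerates the wrong denominator and a cancelling marker that detects it. Haverbeck et al. [3] study a different problem, the minimax error in compressing a given attention head under a distribution of queries.

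**Scalar codes and memorization.** Encoding a discrete input in one number is a standard device. It appears in the countable case of Deep Sets [9], and with logarithms of primes in the multiset version of Wagstaff et al. [8]. Merrill et al. [5] recover a string from one uniform attention head using primes, and Opazo [6] encodes an empirical distribution using powers of a transcendental number. Kajitsuka and Sato [4] prove memorization results for one-layer versions of the transformer [7]. Fitting finitely many points by projecting to a line and interpolating with ReLUs is also standard; see Zhang et al. [10]. We use no theorem from these papers.

## 5 Conclusion

Both halves of the theorem of Gelberg et al. follow from one explicit family of transformers. Its members compute the same function and produce the same KV caches. They differ only in how strongly they read a coordinate that vanishes on every uncompressed input.

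## A Theory

### A.1 Proof of Theorem 3.1

We construct transformers $\mathsf M_\lambda$ that share an architecture and compute $f$. Lemmas A.1 and A.2 then give the two statements of the theorem. Put $R=\max_{\mathbf w}\|f(\mathbf w)\|$.

**The lookup table.** Let the numbers $x(a,i)$, for $(a,i)\in A\times[N]$, be logarithms of distinct primes. By unique factorization they are linearly independent over $\mathbb Q$. For $t,m\in[N]$ and $\mathbf w\in A^t$, define the *code*
$$
z(\mathbf w,m)=x(w_t,t)+\frac1m\sum_{i=1}^t x(w_i,i).
$$
The numbers $x(a,i)$ with a nonzero coefficient here are exactly $x(w_1,1),\dots,x(w_t,t)$. So the code determines $\mathbf w$, whatever $m$ is.

List the distinct codes as $z_1<\dots<z_J$, and let $f_j$ be the value of $f$ on the sequence with code $z_j$. Using the ramp $h(s)=\sigma(s)-\sigma(s-1)$, set
$$
F(z)=f_1+\sum_{j<J}h\Big(\frac{z-z_j}{z_{j+1}-z_j}\Big)(f_{j+1}-f_j). \tag{1}
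$$
This function interpolates the points $(z_j,f_j)$ linearly and is constant on each side of $[z_1,z_J]$. Hence
$$
F(z(\mathbf w,m))=f(\mathbf w)\ \text{ for all } m\in[N],
\qquad \|F(z)\|\le R\ \text{ for all } z\in\mathbb R. \tag{2}
$$

**The transformer.** Fix a letter $c\in A$ and a unit vector $\mathbf u\in\mathbb R^{d_{\rm out}}$. Let $g(a,i)=1$ if $(a,i)=(c,N)$, and $g(a,i)=0$ otherwise. Define $\mathsf M_\lambda$ by
$$
\mathrm{emb}(a,i)=\big(x(a,i),\,g(a,i)\big),\qquad W_Q=W_K=0,\qquad W_V=I,\qquad W_O=\mathrm{diag}(1,-N),
$$
$$
\mathrm{FFN}(z,y)=F(z)+\lambda y\,\mathbf u .
$$
Since $y=\sigma(y)-\sigma(-y)$, this FFN is a two-layer network with $2J$ hidden units for every $\lambda$.

All queries are zero, so attention averages the values it sees, regardless of the keys. Also, $g$ vanishes at every token except possibly the last. On an uncompressed input $\mathbf w\in A^t$, the FFN at the last token therefore receives
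$$
\Big(z(\mathbf w,t),\ \big(1-\tfrac Nt\big)\,g(w_t,t)\Big).
$$
The second entry is zero, because $g(w_t,t)=0$ unless $t=N$. By (2), $\mathsf M_\lambda(\mathbf w)=f(\mathbf w)$ for every $\lambda$.

Now write $\mathbf w=[\mathbf a,\mathbf b]$ with $|\mathbf a|=n$, and compress the prefix. Let $(\alpha,\beta)$ be the sum of the $r(n)$ compressed values, which does not depend on $\mathbf b$. Attention sees $m=r(n)+t-n$ pairs, so the FFN receives
$$
z=x(w_t,t)+\frac1m\Big(\alpha+\sum_{i=n+1}^t x(w_i,i)\Big),
\qquad
y=\Big(1-\frac Nm\Big)g(w_t,t)-\frac{N\beta}m. \tag{3}
$$

**Lemma A.1 (Compressibility).** *The transformer $\mathsf M_0$ has a policy with budget $1$ and zero error.*

*Proof.* Keep one pair, whose key is zero and whose value is the sum of the prefix values. Then $\alpha=\sum_{i\le n}x(w_i,i)$, so (3) gives $z=z(\mathbf w,m)$ with $m=1+t-n\in[N]$. By (2), the compressed output is $F(z)=f(\mathbf w)=\mathsf M_0(\mathbf w)$. $\square$

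**Lemma A.2 (Non-compressibility).** *Let $\lambda=2N(C+2R)$, and suppose $r(n)<n<N$. For every policy with budget $r$ and every prefix $\mathbf a\in A^n$, the compression error of $\mathsf M_\lambda$ exceeds $C$ on some suffix of length $N-n$.*

*Proof.* Take two suffixes of length $N-n$, exactly one of which ends in $c$. For both, $m=r(n)+N-n<N$. By (3), their values of $y$ differ by $N/m-1>1/N$, so one of them has $|y|>1/(2N)$. By (2), the error on that suffix is
$$
\|F(z)+\lambda y\,\mathbf u-f(\mathbf w)\|\ \ge\ \lambda|y|-2R\ >\ C. \qquad\square
$$

This completes the proof of Theorem 3.1.

### A.2 Variations on the Setting

The proof above does not use this subsection. Here we show that the result does not depend on our choices of suffix length, activation or embedding. The three modifications can be applied together.

**Proposition A.3 (Suffix length).** *The transformers of Theorem 3.1 can be chosen so that the conclusion of Lemma A.2 holds for every suffix length $k\in[N-n]$.*

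*Proof.* Let $Z$ be the set of uncompressed codes $z(\mathbf w,|\mathbf w|)$. In the FFN, replace $y$ by $p(z)=\min\{1,\mathrm{dist}(z,Z)\}$. This piecewise linear function can be written with ramps as in (1). It vanishes on $Z$, so $\mathsf M_\lambda$ still computes $f$, and Lemma A.1 is unaffected.

Fix $c'\ne c$, and take two suffixes of length $k$ that differ only in ending with $c$ or $c'$. Put $t=n+k$ and $m=r(n)+k<t$. By (3), their first coordinates satisfy
$$
z-z'=\Delta_{m,t}:=\big(1+\tfrac1m\big)\big(x(c,t)-x(c',t)\big).
$$
In each element of $Z$, the coefficient of $x(c,t)$ lies in $[0,1+1/t]$. Hence $\Delta_{m,t}$ is not in the finite difference set $Z-Z$. Choose $\gamma\in(0,1]$ with $\mathrm{dist}(\Delta_{m,t},Z-Z)\ge\gamma$ for all $1\le m<t\le N$. Then $\mathrm{dist}(z,Z)+\mathrm{dist}(z',Z)\ge\gamma$. One of the two errors is therefore at least $\lambda\gamma/2-2R$, which exceeds $C$ for large $\lambda$. $\square$

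**Proposition A.4 (Activation).** *Let $\tau$ be an activation that either differs from ReLU by a bounded function (such as GELU, SiLU or softplus), or is bounded with distinct limits at $\pm\infty$ (such as sigmoid or tanh). For all $\varepsilon,C>0$, there are two transformers of the same architecture, with activation $\tau$, that approximate $f$ within $\varepsilon$. The first is $(N,\varepsilon,1)$-compressible, and the second satisfies statement 2 of Theorem 3.1.*

*Proof.* A policy may output arbitrarily large values, so we approximate $h$ uniformly on all of $\mathbb R$. In the first case, $\tau(Ts)/T\to\sigma(s)$ uniformly as $T\to\infty$, which suffices.

In the second case, normalize $\tau$ affinely so that its limits at $-\infty$ and $+\infty$ are $0$ and $1$. Consider $\frac1q\sum_{j=1}^q\tau(T(s-j/q))$. For large $T$, every term with $|s-j/q|\ge1/(2q)$ is within $1/q$ of the indicator $\mathbf 1[s>j/q]$. At most one term is excluded, and it is bounded. The average of the indicators is within $1/q$ of $h(s)$, so the total error is $O(1/q)$, uniformly in $s$.

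Now run the construction with $C+\varepsilon$ in place of $C$. In the FFN, replace $y$ by $2h(\frac{y+1}2)-1$, which clips it to $[-1,1]$. Clipping preserves both $y=0$ and $|y|>1/(2N)$, so Appendix A.1 still applies. Each FFN is now a constant plus a finite linear combination of ramps. Replace every ramp by the same $\tau$-network, accurate enough that both FFNs change by less than $\varepsilon/2$ everywhere. Every output, compressed or not, then moves by less than $\varepsilon/2$, and all three claims follow. $\square$

**Proposition A.5 (Embedding).** *With two blocks instead of one, the preceding results hold for any prescribed embedding that is injective on $A\times[N]$. This includes the additive embeddings $\mathbf u_a+\mathbf p_i$ used in the proofs of [2].*

*Proof.* Choose a linear functional that separates the finitely many embedding vectors; this only requires avoiding finitely many hyperplanes. Composing it with an interpolant of the form (1) gives an FFN that sends $\mathrm{emb}(a,i)$ to $(x(a,i),g(a,i))$. Such an FFN also exists for the activations of Proposition A.4. Indeed, the functions that $\tau$-networks realize on this finite set form a dense linear subspace of a finite-dimensional space, and hence the whole space.

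Prepend a block with this FFN and $W_O=0$. Its output is unaffected by compression, and it passes the required embedding to the second block. $\square$

## B Limitations

Like the theorem it reproves, Theorem 3.1 is an existence result in exact arithmetic, for a model without layer normalization. Our lookup table has size exponential in $N$, and we make no claim about trained models. The lower bound also uses the fact that the policies of Definition 2.1 output only keys and values. If they could add attention biases, as in [12], one pair with the mean prefix value and bias $\log n$ would reproduce any zero-query head exactly. This applies both to our construction and to that of [2].
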